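# Moving Horizon Estimation for SLAM without Ego-State Detectability: Time-Uniform Error Bounds and Their Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trisovic, Didier, Muntwiler and Zeilinger proved robust error bounds for a decoupled moving horizon estimation (MHE) scheme for simultaneous localization and mapping (SLAM). They assume that the robot's state is detectable without the unknown landmarks. We replace this assumption by local detectability inequalities that relate parts of the map to one another. Our updates remain parallel, and the landmark noise gains never increase. Their limits are the best that the coefficients of these inequalities allow.

For a planar robot with range or bearing-only sensing, bounded noise and nondegenerate local geometry, one absolute pose measurement suffices. With storage linear in the map size, a landmark that is $d$ overlapping horizons away from this measurement is estimated with error $O(d^2\delta)$ at noise level $\delta$, uniformly in time. The order $d^2$ is sharp. For range sensing with overlapping consecutive horizons and $d^2\delta\le1$ throughout the map, one further convex program gives at most twice the error that any estimator can guarantee on the same data at noise level $O(\delta)$.

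## I. Introduction

In SLAM, a robot estimates its own state (the ego-state) together with the positions of surrounding landmarks. MHE does this by optimizing over a window of recent data, and it is robustly stable for detectable systems [2]. This theory does not apply directly when only part of the map is visible.

Trisovic et al. [1, Proposition 1] address limited visibility by decoupling. They estimate the ego-state from measurements that do not involve the map, and update each landmark when its measurements are informative. Their Assumption 1 requires the ego-state to be detectable from the map-independent measurements alone. It therefore excludes a robot that must localize against the map it is building.

Other results cover parts of this situation. Schiller and Müller [3] only require detectability given the parameters, which here are the landmarks. However, their bound reduces the initial parameter error only on horizons that excite the whole parameter vector. Muntwiler et al. [4] prove practical stability without excitation. The observer of [5] converges under interval excitation with ideal measurements. The observer of [6] permits intermittent satellite positioning, but requires it to recur and the landmarks to remain visible. Set-membership methods [7], [8] compute guaranteed uncertainty sets. We are not aware of a guarantee for nonlinear SLAM with bounded storage that compares these sets with the smallest possible ones.

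This paper removes Assumption 1 of [1] while retaining decoupled updates. The obstacle is that relative measurements are invariant under translation. The loop between localization and mapping then has gain at least one, and repeated updates can drift. We instead attach a scalar noise gain to each estimate, retain selected horizons, and accept a map update only if it does not increase the gain.

Sections II and III give the preliminaries and the problem. Section IV proves the main theorem for general nonlinear models and deduces a strengthened form of [1, Proposition 1]. Section V verifies the hypotheses for both planar sensor models of [1] and compares the errors with those of arbitrary estimators. Section VI shows that the coupled MHE scheme considered in [1] can diverge where ours has bounded error.

Several ingredients are known. Composing local maps along paths of least uncertainty is the idea of Atlas [9]. Shortest paths and interval propagation solve bounded-error problems with additive relative measurements [10], [11], whose stochastic counterpart is studied in [12]. Our local update applies Kirszbraun's theorem [13]. The convex refinement uses the classical near-optimality of estimates that are consistent with the data [14], together with linearization about estimated orientations as in [15].

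*Notation:* The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$. Norms are Euclidean, $\|x\|_P^2=x^\top Px$, and $\lambda_{\max}(P,Q)$ is the largest generalized eigenvalue. For two trajectories $\omega,\tilde\omega$ we write $\Delta\psi=\psi(\omega)-\psi(\tilde\omega)$. Vector inequalities are componentwise. In expressions for gains, $0\cdot\infty=0$ and $\min\emptyset=\infty$.

## II. Preliminaries

Following [2], an estimator is *robustly globally exponentially stable* (RGES) with respect to a noise sequence $w$ if there are $C>0$ and $\lambda\in(0,1)$ such that, along all trajectories,
$$\|x_k-\hat x_k\|\le C\max\Big\{\lambda^k\|x_0-\hat x_0\|,\ \max_{t<k}\lambda^{k-t-1}\|w_t\|\Big\}.$$

The usual MHE analysis loses a factor of two when it converts a detectability inequality into an error bound. Along a chain of $d$ estimates, this factor becomes $2^d$. The following classical result avoids the loss.

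**Theorem 1** (Kirszbraun [13]). *A 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space.*

Let $\psi_0,\dots,\psi_n$ map a nonempty set $\mathbb T$ into Euclidean spaces. Suppose that, for weights $b_q>0$,
$$\|\Delta\psi_0\|\le\sum_{q=1}^n b_q\|\Delta\psi_q\|\qquad\text{for all }\omega,\tilde\omega\in\mathbb T.\tag{1}$$
We call $\psi_0$ the *target* and the other functions the *references*. Given reference estimates $\hat\psi_q$ and gains $\gamma_q\in(0,\infty)$, put $\Gamma=\sum_qb_q\gamma_q$ and
$$J(\omega)=\Gamma\sum_{q=1}^n\frac{b_q}{\gamma_q}\|\psi_q(\omega)-\hat\psi_q\|^2,\qquad
\hat\psi_0=\arg\min_m\sup_{\omega\in\mathbb T}\big\{\|m-\psi_0(\omega)\|^2-J(\omega)\big\}.\tag{2}$$

**Lemma 1.** *The minimizer in (2) exists and is unique. For all $\omega\in\mathbb T$,*
$$\frac{\|\psi_0(\omega)-\hat\psi_0\|^2}{\Gamma^2}\le\sum_{q=1}^n\frac{b_q\gamma_q}{\Gamma}\,\frac{\|\psi_q(\omega)-\hat\psi_q\|^2}{\gamma_q^2}.\tag{3}$$

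*Proof:* Let $\Psi=(\sqrt{\Gamma b_q/\gamma_q}\,\psi_q)_{q=1}^n$, and form $\hat\Psi$ from the $\hat\psi_q$ in the same way. By (1) and the Cauchy–Schwarz inequality, $\|\Delta\psi_0\|\le\|\Delta\Psi\|$. Thus $\Psi(\omega)\mapsto\psi_0(\omega)$ is well defined and 1-Lipschitz. Let $F$ be an extension given by Theorem 1. The objective in (2) is nonpositive at $m=F(\hat\Psi)$.

The objective is $\|m\|^2$ plus a supremum of affine functions. It is therefore proper, lower semicontinuous and strongly convex, and has a unique minimizer. Its value there is nonpositive, which is (3). ∎

## III. Problem Formulation

We consider the model of [1], with ego-state $x_k$ and static landmarks $z=(z^1,\dots,z^L)$:
$$x_{k+1}=f(x_k,u_k,v_k),\qquad y^s_k=h^s_k(x_k,\xi^s_k),\qquad y^l_k=h^l(x_k,z^l,\xi^l_k)\quad(l\in V_k).\tag{4}$$
The inputs $u_k$, the sets $V_k$ of visible landmarks and the data association are given. We allow $h^s_k$ to depend on time, so the measurement $y^s_k$ may be absent. For a set $H$ of times, $|w|_H$ is the largest norm of any of $v_t,\xi^s_t,\xi^l_t$ with $t\in H$. We also write $w^s_t=(v_t,\xi^s_t)$.

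We record two consequences of the hypotheses in [1]. In both, the matrices $\underline U,\overline U$ are positive definite and $Q$ is positive semidefinite, with or without subscripts. First, ego-state detectability [1, Assumption 1] gives $\eta\in[0,1)$ such that
$$\|\Delta x_k\|^2_{\underline U}\le\eta^n\|\Delta x_{k-n}\|^2_{\overline U}+\sum_{t=k-n}^{k-1}\|\Delta w^s_t\|^2_Q\tag{5}$$
for trajectories with the same inputs and outputs $y^s$.

Second, suppose that a horizon of length $M_e$ ending at $\tau$ is informative for landmark $l$ in the sense of [1, Definition 3]. Then
$$\|\Delta z^l\|^2_{\underline U_l}\le\eta_l^{M_e}\|\Delta z^l\|^2_{\overline U_l}+\sum_{t=\tau-M_e}^{\tau-1}\|(\Delta\xi^l_t,\Delta x_t)\|^2_{Q_l}\tag{6}$$
for trajectories in the domain of that definition that have the same outputs $y^l$.

Proposition 1 of [1] also assumes Lipschitz landmark measurements, and horizons $M_s,M_e$ for which $\eta^{M_s}\lambda_{\max}(\overline U,\underline U)$ and $\eta_l^{M_e}\lambda_{\max}(\overline U_l,\underline U_l)$ are below $1/4$. It states that the ego-state estimator is RGES. After $m$ disjoint informative horizons, it bounds the landmark error by the maximum of
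$$C\lambda^{mM_e}\|z^l-\hat z^l_0\|,\qquad mC\lambda^{mM_e}\|x_0-\hat x_0\|,$$
and discounted noise terms. Our aim is to obtain time-uniform bounds without (5), with noise gains as small as possible.

## IV. Decoupled MHE without Ego-State Detectability

Fix $M\ge1$ and let $H_k=\mathbb I_{[\max\{0,k-M\},k]}$. We estimate finitely many vector-valued *features* $\phi_1(z),\dots,\phi_N(z)$. They include the landmark positions, and may include other quantities such as the direction between two landmarks.

**Definition 1.** A *link* issued at time $k$ consists of a set $\mathbb T$ of candidate trajectories on $H_k$ and an inequality (1) on $\mathbb T$. A candidate specifies states, noise and map. The set $\mathbb T$ is determined by the available data and contains the true trajectory. The target is either a feature (a *map link*) or $x_k$ (an *ego link*). Each reference is one of the following:

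- a feature;
- an ego-state $x_t$ with $t\in H_k$ and $t<k$;
- a *residual*, meaning a function whose norm at the true trajectory is at most $|w|_{H_k}$.

Typically, $\mathbb T$ consists of the trajectories that reproduce some of the measurements, and the residuals are noise samples. Both (5) and (6) give links without feature references. Definition 1 also permits a quantity to be detectable only *relative to other unknown features*. Finitely many links, possibly none, are issued at each step.

The estimates $\hat\phi_{i,k}$ and $\hat x_k$ carry gains $\gamma_{i,k},\gamma^s_k\in(0,\infty]$, and we write $\gamma_k=(\gamma_{i,k})_{i=1}^N$. The initial gains are chosen freely. An initial guess with gain $\infty$ is never used as a reference. Every residual has estimate $0$ and gain $1$.

For a link $r$, let $b_r\in\mathbb R^N_{\ge0}$ collect the feature weights, and let $\sigma_r$ be the sum of the residual weights. The zero function is a residual, so we may increase $\sigma_r$ at will, and we assume $\sigma_r>0$. If $a_{r,t}$ is the weight of $x_t$, the number $\Gamma$ in (2) equals
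$$g_r(\gamma)=c_r+b_r^\top\gamma,\qquad c_r=\sigma_r+\sum_ta_{r,t}\gamma^s_t.\tag{7}$$
We call $c_r$ the *offset*. The *type* of a map link with target $\phi_i$ is the pair $(i,b_r)$.

**Algorithm 1.** At each time $k\ge1$:

1. Form the links of $H_k$.
2. For each type, retain the most recent map link among those with the smallest offset. Store its data and the ego-state estimates and gains to which it refers.
3. For each feature $i$, select a stored link with target $\phi_i$ that minimizes $g_r(\gamma_{k-1})$. If this value is finite and at most $\gamma_{i,k-1}$, assign it to $\gamma_{i,k}$ and compute $\hat\phi_{i,k}$ from (2). Otherwise keep the previous estimate and gain.
4. Select a current ego link that minimizes $g_r(\gamma_{k-1})$, and assign this value to $\gamma^s_k$. If it is finite, compute $\hat x_k$ from (2). Otherwise $\hat x_k$ is arbitrary.

Steps 3 and 4 use the feature estimates from time $k-1$, so all updates can run in parallel. Storage is bounded in time whenever finitely many types are used. As in [1], the local problems are assumed to be solved exactly. Problem (2) is a min–max problem and can be harder than ordinary MHE. Section V-C replaces it by explicit formulas for the planar models.

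Let $\mathcal L_k$ be the set of *all* map links issued up to time $k$, including discarded ones. Define
$$B_k(\gamma)_i=\min\Big\{\gamma_{i,0},\ \min_{r\in\mathcal L_k\text{ with target }\phi_i}g_r(\gamma)\Big\}.\tag{8}$$
The *normalized error* of an estimate is its error norm divided by its gain, and is zero if the gain is infinite. Let $E_k$ be the largest normalized error among the estimates at time $k$.

**Theorem 2.** *For any system (4), any visibility sets and any links, Algorithm 1 has the following properties.*

1. *The feature gains are nonincreasing in time. With $\delta_k=\max\{E_0,|w|_{\mathbb I_{[0,k]}}\}$, all estimates with finite gain satisfy*
$$\|\phi_i(z)-\hat\phi_{i,k}\|\le\gamma_{i,k}\delta_k,\qquad\|x_k-\hat x_k\|\le\gamma^s_k\delta_k.$$

2. *For all $k,n\ge0$, we have $\gamma_{k+n}\le B_k^n(\gamma_0)$. As $n\to\infty$, the right-hand side decreases to the greatest solution $\gamma^*\in[0,\infty]^N$ of $\gamma\le B_k(\gamma)$.*

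3. *Suppose there are an integer $T\ge1$ and $\sigma\in(0,1]$ such that, at each time $k>T$, every estimate is recomputed from a link issued after time $k-T$ with $\sigma_r\ge\sigma g_r(\gamma_{k-1})$. Then there are $C>0$ and $\lambda\in(0,1)$, depending only on $T,M,\sigma$, such that*
$$E_k\le C\max\Big\{\lambda^kE_0,\ \max_{t\le k}\lambda^{k-t}|w|_{\{t\}}\Big\}.$$

4. *Suppose that the vector $\gamma^*$ in part 2 is finite. There is a linear system (4) admitting links with the types and offsets of $\mathcal L_k$ for which the following holds. For every $\delta>0$, every estimator has worst-case error at least $\gamma_i^*\delta$ for each feature $i$, over trajectories whose noise and $E_0$ are at most $\delta$.*

*Proof:* Consider an update from a link $r$ issued at time $j$, with new gain $\Gamma$ and normalized error $\varepsilon$. Applying (3) to the true trajectory gives
$$\varepsilon^2\le\sum_q\frac{b_q\gamma_q}{\Gamma}\varepsilon_q^2+\frac{\sigma_r}{\Gamma}|w|_{H_j}^2.\tag{9}$$
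The sum runs over the feature and ego-state references, whose normalized errors are $\varepsilon_q$. By (7), the coefficients on the right add up to one.

*Part 1.* An estimate that is kept retains its normalized error. For an updated estimate, (9) bounds $\varepsilon$ by the largest of the earlier normalized errors and the noise. Induction gives $E_k\le\delta_k$. Monotonicity of the feature gains is enforced in step 3.

*Part 2.* A stored link has the smallest offset of its type. Discarding the other links therefore does not change the minimum in step 3. For $j\ge k$,
$$\gamma_{i,j+1}=\min\Big\{\gamma_{i,j},\ \min_{r\in\mathcal L_{j+1}\text{ with target }\phi_i}g_r(\gamma_j)\Big\}\le B_k(\gamma_j)_i.$$
Since $B_k$ is monotone and $\gamma_k\le\gamma_0$, the first claim follows.

The iterates $B_k^n(\gamma_0)$ decrease because $B_k(\gamma_0)\le\gamma_0$. Each component of $B_k$ is a finite minimum of affine functions with nonnegative coefficients, so $B_k$ is continuous along decreasing sequences. The limit $\gamma^*$ is thus a fixed point. If $\gamma\le B_k(\gamma)$, then $\gamma\le\gamma_0$, and by induction $\gamma\le B_k^n(\gamma_0)$ for all $n$. Hence $\gamma\le\gamma^*$.

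*Part 3.* Put $P=T+M$ and $\kappa=1-\sigma$. For $k>P$, (9) gives
$$E_k^2\le\kappa\max_{k-P\le t<k}E_t^2+|w|^2_{\mathbb I_{[k-P,k]}}.$$
Choose $\lambda\in(0,1)$ with $\kappa\lambda^{-2P}<1$, and set $C^2=\lambda^{-2P}/(1-\kappa\lambda^{-2P})$. Let $A_k$ be the maximum in the claimed bound.

For $k\le P$, part 1 gives $E_k\le\lambda^{-P}A_k\le CA_k$. For $k>P$, both $|w|_{\mathbb I_{[k-P,k]}}$ and the numbers $A_t$ with $k-P\le t<k$ are at most $\lambda^{-P}A_k$. Induction then gives
$$E_k^2\le(\kappa C^2+1)\lambda^{-2P}A_k^2=C^2A_k^2.$$

*Part 4.* Links with infinite offset impose no condition and can be ignored. Since $\gamma^*$ is a fixed point of $B_k$ and the offsets are positive, $\gamma^*>0$. Take $N$ scalar landmarks as features, all permanently visible. Let $x_t\in\mathbb R^N$ and
$$x_{t+1}=\|\gamma^*\|v_t,\qquad y^l_t=z^l-x_t^{(l)}.$$
For each $r\in\mathcal L_k$ with target $\phi_i$, let $y^s_t$ have the component
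$$x_t^{(i)}-\kappa_r\big(b_r^\top x_t+c_r\xi^s_t\big),\qquad\kappa_r=\gamma_i^*/g_r(\gamma^*)\le1,$$
where $\xi^s_t$ is scalar. Two trajectories with equal outputs satisfy $\Delta z=\Delta x_t$. Therefore
$$|\Delta z^i|\le\sum_jb_{r,j}|\Delta z^j|+c_r|\Delta\xi^s_t|,$$
which is the required link.

Now consider the two trajectories
$$z=x_t=\pm\delta\gamma^*,\qquad v_t=\pm\delta\gamma^*/\|\gamma^*\|,\qquad\xi^s_t=\pm\delta.$$
Both have noise level $\delta$ and zero outputs at all times. Take $\hat z_0=0$ and $\gamma^s_0=\infty$. Then $E_0\le\delta$ for both, because $\gamma^*\le\gamma_0$. Any estimator returns the same value on the two trajectories, so its error on one of them is at least $\gamma^*_i\delta$. ∎

Part 2 combines links regardless of the order in which they were issued. A loop closure can thus improve landmarks that are no longer visible. Part 4 shows that no smaller gain follows from the types and offsets, even for an estimator that stores all data.

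We next recover the result of [1].

**Corollary 1.** *Assume (5), and call a horizon informative for $l$ if (6) holds with fixed weights. Let $M_s,M_e\le M$ satisfy*
$$\eta^{M_s}\lambda_{\max}(\overline U,\underline U)<1,\qquad\eta_l^{M_e}\lambda_{\max}(\overline U_l,\underline U_l)<1.$$
*There is a choice of links for which the ego-state estimator of Algorithm 1 is RGES and*
$$\|z^l-\hat z^l_k\|\le C\max_{\tau-M_e\le t<\tau}\max\{\|\xi^l_t\|,\|x_t-\hat x_t\|\},\tag{10}$$
*where $\tau\le k$ is the end of the latest informative horizon. Before the first such horizon, $\hat z^l_k=\hat z^l_0$.*

*Proof:* Choose coordinates in which $\underline U=I$, and set $\gamma^s_0=1$. For $n=\min\{k,M_s\}$, taking square roots in (5) gives the ego link
$$\|\Delta x_k\|\le a_n\|\Delta x_{k-n}\|+C\sum_{t=k-n}^{k-1}(\|\Delta v_t\|+\|\Delta\xi^s_t\|),$$
with $C>0$ and $a_{M_s}<1$. The gains $\gamma^s_k$ are therefore bounded, and $\sigma_r/\gamma^s_k$ is bounded away from zero. By (3), the normalized ego-state errors satisfy
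$$\varepsilon_k^2\le\kappa\varepsilon_{k-n}^2+\max_{k-n\le t<k}\|w^s_t\|^2$$
for a fixed $\kappa<1$. The induction used in part 3 gives RGES.

In (6), absorb the first term on the right into the left-hand side and take square roots. This gives a map link with references $\xi^l_t$ and $x_t$. Its offset is uniformly bounded, so we may increase all these offsets to a common constant. Give the landmarks infinite initial gains. The algorithm then uses the latest informative horizon, and (3) gives (10). ∎

**Remark 1.** After $m\ge1$ disjoint informative horizons, $\tau\ge mM_e$. Inserting the RGES bound into (10) therefore gives the landmark bound of [1, Proposition 1]. The initial landmark error and the factor $m$ are absent, and the horizon threshold is $1$ instead of $1/4$.

## V. Discussion

We now construct links for the planar models of [1], without assuming that absolute measurements recur.

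### A. Planar SLAM Configurations

Identify the plane with $\mathbb C$ and take angles modulo $2\pi$. The ego-state is $x_k=(p_k,\alpha_k)$ with $\alpha_k=e^{\mathrm i\theta_k}$. The model is
$$p_{k+1}=p_k+u_{1,k}\alpha_k+v^p_k,\qquad\theta_{k+1}=\theta_k+u_{2,k}+v^\theta_k,\tag{11}$$
$$y^l_k=h\big(\alpha_k^{-1}(z^l-p_k)\big)+\xi^l_k\qquad(l\in V_k).\tag{12}$$
For the *range* model, $h(\zeta)=\zeta$. For the *bearing-only* model, $h=\mathrm n$, where $\mathrm n(\zeta)=\zeta/|\zeta|$ and $\mathrm n(0)=1$. The triangle inequality gives
$$|\mathrm n(\zeta')-\mathrm n(\zeta)|\le2|\zeta'-\zeta|/|\zeta|\qquad(\zeta\ne0).\tag{13}$$

A *fix* is a measurement $y^s_k=(p_k,\theta_k)+\xi^s_k$. In the planar example of [1], there is a fix at every step. Here fixes occur at arbitrary times, possibly only once.

**Assumption 1.** The speed satisfies $|u_{1,k}|\le\bar u$. All noise vectors have norm at most $\delta\le1$. Visible landmarks are at a distance in $[\underline R,\overline R]$ from the robot, with $\underline R>0$. Two landmarks seen in a common horizon are at least $s>0$ apart. Each landmark shares a horizon with at most $K$ others.

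The estimator does not know $\delta$. If all landmarks are at least $s$ apart, the last condition follows from the others by a packing argument.

Fix $\beta>0$ and let $k\ge M$. In the range model, a landmark is *resolved* on $H_k$ if it is seen there. In the bearing-only model, it is resolved if it is seen at two times $t<t'$ in $H_k$ with
$$\Big|\operatorname{Im}\Big(\overline{y^l_t}\;e^{\mathrm i(u_{2,t}+\dots+u_{2,t'-1})}\,y^l_{t'}\Big)\Big|\ge\beta.\tag{14}$$
This parallax test uses only measured data. Let $S_k$ be the set of landmarks resolved on $H_k$.

In the rest of this section, $C$ denotes constants depending only on $M,\bar u,\underline R,\overline R,s,K,\beta$. In particular, they do not depend on $L$ or on time. Put $D=\overline R+M(\bar u+1)$. Then $|z^l-p_t|\le D$ for all $l\in S_k$ and $t\in H_k$.

### B. Verification of the Link Inequalities

Let $\zeta^l_k=\alpha_k^{-1}(z^l-p_k)$ be the position of landmark $l$ in the robot's frame.

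**Lemma 2.** *Let Assumption 1 hold. For $l\in S_k$, the data on $H_k$ determine a point $q^l_k$ with $|q^l_k|\le D$ and $|q^l_k-\zeta^l_k|\le C|w|_{H_k}$. If $H_k$ contains a fix, they also determine a pose $x^\circ_k=(p^\circ_k,\alpha^\circ_k)$ with $\|x^\circ_k-x_k\|\le C|w|_{H_k}$.*

*Proof:* Integrate (11) backwards from the pose $(0,1)$ at time $k$, with zero noise. For $t\in H_k$, this gives poses $(P_t,\Theta_t)$ within $C|w|_{H_k}$ of $(\alpha_k^{-1}(p_t-p_k),\alpha_k^{-1}\alpha_t)$. For a sighting at time $t$, put $e_t=\Theta_ty^l_t$.

In the range model, take $q=P_t+e_t$. In the bearing-only model, $|e_t|\le2$ and
$$\big|\zeta^l_k-P_t-|z^l-p_t|\,e_t\big|\le C|w|_{H_k}.$$
Hence $|\operatorname{Im}(\overline{e_t}(\zeta^l_k-P_t))|\le C|w|_{H_k}$. Let $q$ solve $\operatorname{Im}(\overline{e_t}(q-P_t))=0$ at both times in (14). This real $2\times2$ system has rows of norm at most $2$ and determinant of modulus at least $\beta$.

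In both models, therefore, $|q-\zeta^l_k|\le C|w|_{H_k}$. Let $q^l_k$ be the projection of $q$ onto the disc of radius $D$ about the origin, which contains $\zeta^l_k$. Finally, obtain $x^\circ_k$ by integrating (11) forwards from the fix with zero noise. ∎

As features we use the positions $z^l$ and the directions $\phi_{ab}=\mathrm n(z^b-z^a)$ of landmarks that are resolved together. All initial gains are infinite, so a feature needs no storage until it first appears.

At time $k$, let $\mathbb T$ contain the candidates with $|\zeta^l_k|\le D$ and $|z^a-z^b|\ge s$ for all $l,a,b\in S_k$, $a\ne b$. By Lemma 2, the functions $(\zeta^l_k-q^l_k)/C$ are residuals. So is $(x_k-x^\circ_k)/C$ if $H_k$ contains a fix. Dropping the index $k$, we have
$$\begin{aligned}\alpha&=\phi_{ab}\,\overline{\mathrm n(\zeta^b-\zeta^a)},&p&=z^a-\alpha\zeta^a,\\ \phi_{a'b'}&=\alpha\,\mathrm n(\zeta^{b'}-\zeta^{a'}),&z^l&=p+\alpha\zeta^l.\end{aligned}\tag{15}$$
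Put $\Sigma=\sum_{l\in S_k}|\Delta\zeta^l|$, a sum of at most $K+1$ terms. Subtracting (15) for two candidates and using (13) gives the links
$$\begin{aligned}|\Delta\phi_{a'b'}|&\le|\Delta\phi_{ab}|+C\Sigma,\\ |\Delta z^l|&\le|\Delta z^a|+2D|\Delta\phi_{ab}|+C\Sigma,\\ \|\Delta x_k\|&\le|\Delta z^a|+(D+1)|\Delta\phi_{ab}|+C\Sigma.\end{aligned}\tag{16}$$
If $H_k$ contains a fix, the second line of (15) also gives links to all positions and directions in $S_k$ with only residual references. The same holds for $x_k$. We issue all these links and increase their offsets to a common constant $c\le C$.

A *chain of length $d$* at time $k$ is a sequence of horizons $H_{k_1},\dots,H_{k_d}$ with $k_j\in\mathbb I_{[M,k]}$, such that $H_{k_1}$ contains a fix and $|S_{k_j}\cap S_{k_{j+1}}|\ge2$ for $j<d$. The times $k_j$ may be in any order. The *depth* of a horizon is the length of a shortest chain ending in it.

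**Theorem 3.** *Under Assumption 1, the following hold for both sensor models.*

1. *Algorithm 1 stores $O(L)$ numbers. Given a chain of length $d$ at time $k$,*
$$|z^l-\hat z^l_{k'}|\le Cd^2\delta\qquad\text{for all }l\in S_{k_d}\text{ and }k'>k+d.$$
*At these times, $\|x_{k'}-\hat x_{k'}\|\le Cd^2\delta$ whenever $|S_{k'}\cap S_{k_d}|\ge2$. If $k_1<\dots<k_d$, both bounds hold for all $k'>k_d$.*

2. *The order $d^2$ is sharp. There are fixed values of $M$, $\beta$ and the geometric constants with the following property. For all $d\ge3$ and $0<\delta\le\min\{1/2,\pi/(2d)\}$, two trajectories produce identical data, and a landmark reached by a chain of length at most $d$ has positions at least $2\delta d(d-1)/\pi$ apart in them.*

*Proof:* Each landmark occurs in a number of features and link types bounded in terms of $K$. Each link has bounded size, which proves the storage claim.

By induction on $j$, the entries of $B_k^j(\gamma_0)$ are at most $cj$ for directions within $S_{k_j}$, and at most $cj+cDj(j-1)$ for positions in $S_{k_j}$. For $j=1$, use the links given by the fix. For the induction step, use (16) with $a,b\in S_{k_j}\cap S_{k_{j+1}}$. The direction gain grows by at most $c$, and the position gain by at most $2Dcj+c$.

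Since $E_0=0$, parts 1 and 2 of Theorem 2 give the landmark bound. The last link in (16) gives the ego-state bound. If the times $k_j$ increase, the same induction applies directly to $\gamma_{k_j}$.

For the lower bound, take $M=3$, $\beta=1/2$, $u_1\equiv1$ and $u_2\equiv0$. Let $p_0=\theta_0=0$, with a single exact fix at time $0$. Consider the two trajectories with $v^p\equiv0$ and $v^\theta\equiv\pm\delta$. In each, place landmark $l\in\mathbb I_{[1,d]}$ at $z^l=p_l+\mathrm i\alpha_l$, visible at times $l-1$ and $l$.

The positions of this landmark in the robot's frame are $1+\mathrm ie^{\pm\mathrm i\delta}$ and $\mathrm i$. The first differs from $1+\mathrm i$ by at most $\delta$, and has argument $\pi/4\pm\delta/2$. With noise at most $\delta$, both trajectories therefore produce the outputs $h(1+\mathrm i)$ and $h(\mathrm i)$.

Successive differences $z^{l+1}-z^l$ have equal length, at least $1/2$, and turn by $\pm\delta$. At most five consecutive landmarks share a horizon. Assumption 1 thus holds with $\bar u=\underline R=1$, $\overline R=2$, $s=1/2$ and $K=8$. The bearings satisfy (14), and $H_3,\dots,H_d$ is a chain with $d\in S_d$. Finally,
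$$\operatorname{Im}(z^d_+-z^d_-)=2\sum_{j=0}^{d-1}\sin(j\delta)\ge\frac{2\delta d(d-1)}{\pi}.\qquad∎$$

### C. Streamlined Updates and Known Heading

The planar scheme requires no optimization. In (15), replace each $\zeta^l$ by the stored $q^l$, and replace $z^a$ and $\phi_{ab}$ by their estimates. For a link given by a fix, use $x^\circ_k$ in place of the first line of (15).

All computed direction estimates then have modulus one. Subtracting the true identities, as in the derivation of (16), bounds the new error by the weighted reference errors plus $c|w|_{H_k}$, provided that the constant $c$ is large enough. Dividing by the new gain and using convexity of the square gives (9). The upper bounds in Theorems 2 and 3 use the local solver only through (9), so they hold for these explicit updates.

When the heading is known, the decoupled scheme is nearly optimal for each visibility pattern with bounded gaps. The range model then reads
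$$p_{k+1}=p_k+u_k+v_k,\qquad y^l_k=z^l-p_k+\xi^l_k.$$
Regard a position fix as a sighting of a known landmark at the origin. Form a graph on the landmarks and the times $0,\dots,k$. Join consecutive times, and join each time to the landmarks seen then. Let $\ell_k(l)$ be the graph distance from the origin landmark to $l$.

Sightings of $a$ at time $t$ and of $l$ at time $t'$, with $|t-t'|\le M$, give the link
$$|\Delta z^l|\le|\Delta z^a|+|\Delta\xi^a_t|+|\Delta\xi^l_{t'}|+\sum_{j=\min\{t,t'\}}^{\max\{t,t'\}-1}|\Delta v_j|.$$
Its offset is $2+|t-t'|$. The term $|\Delta z^a|$ is omitted when $a$ is the origin.

**Proposition 1.** *Suppose that, for some $G\le M$, any $G$ consecutive times up to $k\ge1$ contain a sighting or a fix. Let $\ell_k(l)<\infty$. With the above links, the limit gain in Theorem 2 satisfies*
$$\gamma^*_l\le\Big(1+\frac2{M-G+1}\Big)\ell_k(l).$$
*Every estimator using the data up to time $k$ has worst-case error at least $\delta\ell_k(l)$ at noise level $\delta$.*

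*Proof:* A shortest path consists of segments between landmarks, each of length $2+|t-t'|$. If $|t-t'|>M$, split the segment at a sighting between $M-G+1$ and $M$ steps from $t$, and repeat on the remainder. Each split adds $2$ to the total offset, and there are at most $|t-t'|/(M-G+1)$ splits. Summing the inequalities $\gamma^*\le B_k(\gamma^*)$ along the resulting links, with gain zero at the origin, proves the upper bound.

For the lower bound, start from a noise-free trajectory. Displace each robot position and each observed landmark by $\pm\delta$ times its graph distance from the origin. Adjacent displacements differ by at most $\delta$, so noise of that size preserves the dynamics and all outputs. The two positions of $l$ differ by $2\delta\ell_k(l)$. ∎

### D. Convex Refinement for Unknown Heading

Theorem 3 is sharp for corridors, but other maps allow better accuracy. We now compete with the best estimator for the data actually observed. This requires one coupled convex program, whose result is not fed back into Algorithm 1.

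**Assumption 2.** We have $k>M$, a fix has occurred by time $k$, and $|S_j\cap S_{j+1}|\ge2$ for all $j\in\mathbb I_{[M,k-1]}$.

Every horizon then has finite depth. Let $d$ be the largest depth at time $k$. Call two horizons equivalent if they have the same set $S_j$ and either both or neither contain a fix. Store the most recent horizon of each class, and let $\mathcal K$ be the set of their end times. Then $k\in\mathcal K$ and $|\mathcal K|\le2^{K+1}L$.

Repeat step 3 of Algorithm 1 at least $d$ times without new data, using the explicit updates. By the proof of Theorem 3, every direction estimate then has error at most $cd\delta$. For $j\in\mathcal K$ without a fix, choose distinct $a,b\in S_j$ and set $\hat\alpha_j=\hat\phi_{ab}\,\overline{\mathrm n(q^b_j-q^a_j)}$. If $H_j$ contains a fix, set $\hat\alpha_j=\alpha^\circ_j$. In both cases,
$$|\hat\alpha_j|=1,\qquad|\hat\alpha_j-\alpha_j|\le Cd\delta.$$

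Consider the following second-order cone program of size $O(L)$, in the variables $\check z^l,\check p_j\in\mathbb C$ and $\omega_j,\mu\in\mathbb R$:
$$\begin{aligned}\min\ &\mu\\ \text{s.t. }&|\check z^l-\check p_j-(1+\mathrm i\omega_j)\hat\alpha_jq^l_j|\le\mu,\quad\omega_j^2\le\mu&&(j\in\mathcal K,\ l\in S_j),\\ &\check p_j=p^\circ_j,\quad\omega_j=0&&(j\in\mathcal K,\ H_j\text{ contains a fix}).\end{aligned}\tag{17}$$
It is feasible, and its sublevel sets are compact because every horizon is chained to a fix. Take a minimizer and put $\check x_k=(\check p_k,e^{\mathrm i\omega_k}\hat\alpha_k)$.

A sighting is *resolved* if it lies in some horizon $H_j$, $j\in\mathbb I_{[M,k]}$, on which its landmark is resolved. In the range model, every sighting is resolved. Let $\mathcal C_k(\rho)$ be the set of trajectories of (11)–(12), with the given inputs and noise at most $\rho$, that reproduce all fixes and all resolved sightings up to time $k$.

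For a vector-valued function $F$ of the current pose and the resolved landmarks, define
$$\operatorname{rad}_F(\rho)=\inf_m\ \sup_{\mathcal C_k(\rho)}\|F-m\|.$$
This is the smallest error that any estimator can guarantee from these data, the model equations and the noise bound $\rho$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and put $\delta'=\delta+d^2\delta^2$. Some trajectory in $\mathcal C_k(C\delta')$ has map $\check z$ and final pose $\check x_k$. Consequently, for every $F$,*
$$\|F(\check x_k,\check z)-F(x_k,z)\|\le2\operatorname{rad}_F(C\delta').$$
*If $d^2\delta\le1$, the right-hand side is at most $2\operatorname{rad}_F(2C\delta)$.*

*Proof:* We bound the optimal value, construct a rigid motion for each horizon, and join these motions into one trajectory.

*Optimal value.* Insert into (17) the true landmarks. For horizons without a fix, insert the true positions $p_j$ and the angles $\omega_j\in[-\pi,\pi]$ with $\alpha_j=e^{\mathrm i\omega_j}\hat\alpha_j$. These angles satisfy $|\omega_j|\le Cd\delta$. By Lemma 2 and $|e^{\mathrm i\omega}-1-\mathrm i\omega|\le\omega^2/2$, this point is feasible with $\mu=C\delta'$. From now on the variables denote the minimizer, for which $\mu\le C\delta'$.

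*Rigid motions.* For $j\in\mathcal K$, define the rigid motion $\Phi_j$ by
$$\Phi_j(p_j+\alpha_j\zeta)=\check p_j+e^{\mathrm i\omega_j}\hat\alpha_j\zeta\qquad(\zeta\in\mathbb C).$$
The constraints and Lemma 2 give
$$|\check z^l-\Phi_j(z^l)|\le\mu+D\mu/2+C\delta\le C\delta'\qquad(l\in S_j).\tag{18}$$
For any other $j\in\mathbb I_{[M,k]}$, let $\Phi_j$ be the motion of the equivalent stored horizon. The sets of resolved landmarks agree, so (18) still holds. For $j<M$, put $\Phi_j=\Phi_M$. Let $\vartheta_j$ be the rotation angle of $\Phi_j$.

For $j\ge M$, the complex affine map $\Phi_{j+1}-\Phi_j$ has modulus at most $C\delta'$ at two landmarks, by (18) and Assumption 2. These landmarks are at least $s$ apart and within $D$ of $p_j$. Hence, for all $j<k$ and $\zeta\in\mathbb C$,
$$|e^{\mathrm i\vartheta_{j+1}}-e^{\mathrm i\vartheta_j}|\le C\delta',\qquad|\Phi_{j+1}(\zeta)-\Phi_j(\zeta)|\le C\delta'(1+|\zeta-p_j|).\tag{19}$$

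*Dynamics.* Set $\tilde p_t=\Phi_t(p_t)$ and $\tilde\theta_t=\theta_t+\vartheta_t$, with map $\check z$. The final pose is $\check x_k$, since $k\in\mathcal K$. This trajectory satisfies (11) with
$$\tilde v^p_t=e^{\mathrm i\vartheta_t}v^p_t+\Phi_{t+1}(p_{t+1})-\Phi_t(p_{t+1}),\qquad\tilde v^\theta_t=v^\theta_t+\vartheta_{t+1}-\vartheta_t,$$
where the angle difference is taken in $[-\pi,\pi]$. Both are bounded by $C\delta'$, by (19).

*Fixes.* Suppose there is a fix at time $t$. Let $H_j$ be the stored horizon equivalent to $H_{\max\{t,M\}}$. It contains a fix, so $\Phi_t=\Phi_j$ carries the pose $x_j$ to $x^\circ_j$. The two horizons share a landmark, so $|p_t-p_j|\le2D$. By Lemma 2, $\Phi_t$ moves the pose at time $t$ by at most $C\delta$. The fix is therefore reproduced with noise at most $C\delta$.

*Sightings.* Suppose that $l$ is seen at a time $t\in H_j$ with $l\in S_j$. Applying (18) once and (19) at most $M$ times gives $|\check z^l-\Phi_t(z^l)|\le C\delta'$. Moreover,
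$$e^{-\mathrm i\tilde\theta_t}(\check z^l-\tilde p_t)=e^{-\mathrm i\theta_t}(z^l-p_t)+e^{-\mathrm i\tilde\theta_t}\big(\check z^l-\Phi_t(z^l)\big).$$
The sighting is therefore reproduced with noise at most $C\delta'$. For bearings, this uses (13) and $|z^l-p_t|\ge\underline R$.

The constructed trajectory and the true one both belong to $\mathcal C_k(C\delta')$. Their values of $F$ differ by at most twice the radius. ∎

**Remark 2.** The refinement can improve the order of the bound. Let a landmark be seen with the range sensor at the ends of two straight drives of $n$ unit steps, which start at fixes with perpendicular measured headings. Heading errors affect the distance traveled along each drive only through a cosine. Each drive thus determines one coordinate of the landmark to within $C(n\rho+n^3\rho^2)$ on $\mathcal C_k(\rho)$. If $d$ is of order $n$ and $n^2\delta\le1$, Theorem 4 gives error $O(n\delta)$ instead of $O(n^2\delta)$.

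## VI. Analytical Example

Coupling the ego-state and landmark updates does not by itself remove the need for ego-state detectability. Drift of MHE without excitation was observed in [4]. The following instance applies to every horizon length.

Take the scalar model $p_{k+1}=p_k+u_k+v_k$, $y_k=z-p_k+\xi_k$. The landmark is always visible, and there is one fix, at time $0$. With the links of Section V-C and the ego link $|\Delta p_k|\le|\Delta z|+|\Delta\xi_k|$, Theorem 2 gives
$$|z-\hat z_k|\le2\delta,\qquad|p_k-\hat p_k|\le3\delta\qquad(k\ge2).$$

Now apply the coupled MHE of [1, Sections II–III] to the augmented state $(p,z)$. Allow any horizon $M\ge1$, any positive discount factor and any positive diagonal weights. At time $k$, this scheme uses the estimate from time $k-M$ as its prior, together with the outputs at times $k-M,\dots,k-1$. Let $v_{nM-1}=\delta$ for all $n\ge1$, and let all other noise vanish. Write
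$$e_n=(p_{nM}-\hat p_{nM},\ z-\hat z_{nM})^\top.$$

For $n\ge1$, the problem at time $(n+1)M$ contains no fix. Its last process disturbance affects no output in the window and is estimated as zero. Let $\epsilon_t$ and $\epsilon_z$ be the errors of the remaining position variables and of the landmark. After the noise variables are eliminated, the cost is a positive combination of
$$(\epsilon_{nM}-e_{n,1})^2,\qquad(\epsilon_z-e_{n,2})^2,\qquad(\epsilon_{t+1}-\epsilon_t)^2,\qquad(\epsilon_z-\epsilon_t)^2.$$
This is the energy of a connected network with two boundary values. By the maximum principle, every optimal error is a convex combination of $e_{n,1}$ and $e_{n,2}$ with positive weights. The weights do not depend on $n$. Hence
$$e_{n+1}=Ae_n+(\delta,0)^\top$$
for a positive row-stochastic matrix $A$.

Let $\nu>0$ satisfy $\nu^\top A=\nu^\top$. Then $\nu^\top e_{n+1}=\nu^\top e_n+\nu_1\delta$. The error of the coupled scheme therefore grows linearly for every $\delta>0$.

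## VII. Conclusion

Decoupled MHE for SLAM does not require the ego-state to be detectable without the map. Relative detectability inequalities on individual horizons give time-uniform bounds for every feature that acquires a finite gain. The resulting theorem contains the guarantee of [1], and its limit gains are sharp for the given link coefficients.

For the planar models under Assumption 1, a single fix gives error $O(d^2\delta)$ with linear storage, and this order cannot be improved. Under Assumption 2 and $d^2\delta\le1$, a convex refinement is within a factor of two of the best guarantee at a constant multiple of the noise level. For bearings, this comparison covers only resolved sightings. Extending it to unresolved sightings and to gaps between overlapping horizons remains open.
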